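\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\STTS}{\texttt{STTS}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{A Counting Proof of a Corrected Error Bound\\ for Sequential Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A brain-computer interface speller has to recover a sequence of words from noisy responses to flashed stimuli. Zhou, Hao, Kang, Lattimore and Li (2023) model this as a sequence of best-arm identification tasks, and state an entropy bound on the fixed-budget error probability of sequential top-two Thompson sampling (\STTS). Their proof imports a simple regret theorem. We show that the bound is false as stated, most importantly because it lacks a factor of about $\sqrt J$, where $J$ is the number of arms. We then prove a corrected bound, under the same hypotheses and for every budget, in about one page and without importing any bandit theorem. The proof counts the pulls of the optimal arm and applies one Gaussian tail inequality. It improves the dependence on the budget $n$ from $\sqrt{\log n/n}$ to $\log n/n$, so it also gives the original inequality on every fixed instance once $n$ is large. Each of our changes to the statement is justified by a counterexample.
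\end{abstract}

\section{Introduction}

A brain-computer interface (BCI) turns recorded brain activity into commands. In the P300 speller, candidate words are flashed on a screen, and the word that the user has in mind evokes a stronger response than the others. The responses are noisy and every flash takes time, so it matters which candidates are flashed. \citet{zhou2023} treat each word as a best-arm identification task whose prior is supplied by a language model. Their algorithm, \STTS, runs top-two Thompson sampling on one task after another.

Their main result (Theorem 4.1 there) concerns $M$ tasks, each with $J$ arms and budget $n$. Let $A_m^*$ be the optimal arm of task $m$, $\psi_m$ the recommended arm, $\Delta_m$ the gap, and $H_m$ the conditional entropy of $A_m^*$ given the earlier optimal arms. The claim is
\begin{equation}\label{eq:claim}
\frac1M\sum_{m=1}^M\PP(\psi_m\ne A_m^*)\le\frac1M\sum_{m=1}^M\Big(p_m+1-\prod_{l<m}(1-p_l)\Big),
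\qquad
p_m=\frac6{\Delta_m}\sqrt{\frac{H_m\log(J(1+n))}{1+n}}\,.
\end{equation}
This is the inequality that their proof arrives at. Their statement has $p_m$ in place of $p_l$ inside the product.

The argument for \eqref{eq:claim} converts the error probability to a simple regret, and leaves the analysis of the sampling rule to a proposition of \citet{qin2022}. Our aim is a direct and elementary proof. There is one obstacle: \emph{inequality \eqref{eq:claim} is false in general}, even for one task, and for that case even if \STTS\ is replaced by any other algorithm. What we prove is therefore a corrected statement, with no added hypotheses.

\paragraph{Contributions} There are three.
\begin{itemize}
\item We bound the error probability of \STTS\ by a counting argument (Theorem \ref{thm:main}). The optimal arm is rarely pulled fewer than $k$ times, and the Bayes decision is at least as accurate as a comparison of $k$-sample averages. The proof needs no mutual information, no regret bound and no formula for the posterior.
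\item We recover the bound of \citet{zhou2023} in three forms (Corollary \ref{cor:main}). In particular, \eqref{eq:claim} holds unchanged on every fixed instance for all large budgets.
\item We give counterexamples that account for each correction (Section \ref{sec:examples}). We also show that the best single-task bound that depends on the prior only through its entropy $h$ is asymptotic to $h/\log n$ (Proposition \ref{prop:rate}).
\end{itemize}

\subsection{Related work}

We begin with earlier guarantees, and then name the sources of the ideas in our proof.

For a single task, \citet{russo2016simple} introduced top-two Thompson sampling. \citet{russo2016information} bounded the regret of Thompson sampling by the entropy of the optimal arm, using the information ratio. \citet{qin2022} bounded the simple regret in a contextual model with a Gaussian prior. The current version of their paper follows the posterior by means of inverse propensity weights, and its bound grows with the square root of the number of arms. \citet{atsidakou2022} and \citet{nguyen2024} obtained prior-dependent error bounds for other sampling rules. \citet{sellke2026} proved that Thompson sampling makes at most twice as many sub-optimal pulls in expectation as any policy. They require independent arms, whereas the arms here are dependent.

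For a sequence of tasks, the model, the algorithm and the split into a main term and a remainder term are due to \citet{zhou2023}. All our comments refer to their May 2023 preprint. We have not compared them with the theorem in the journal version \citep{zhou2024}.

For the technique, exchanging the optimal arm with the sampled arm in a quantity determined by the history, and then counting pulls, is the device of \citet{russo2014learning}; see also \citet{bubeck2013}. Showing that Thompson sampling collects enough data on the optimal arm is also a step in \citet{kaufmann2012}, and our count can be viewed as an elementary relative of the propensity argument of \citet{qin2022}. Reward stacks and the comparison of $k$-sample averages are textbook tools \citep[Chapters 4 and 6]{lattimore2020}, and our lower bound is the usual needle-in-a-haystack coupling. None of these results is assumed below.

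\section{Sequential best-arm identification}

There are $M$ tasks and $J\ge2$ arms, labelled by $[J]=\{1,\dots,J\}$. Task $m$ has a random vector $\theta_m\in\mathbb R^J$ of mean rewards. Pulling arm $j$ returns $\theta_{m,j}$ plus independent $\cN(0,1)$ noise. The agent makes $n\ge1$ pulls and then recommends an arm $\psi_m$. As in the theorem of \citet{zhou2023}, the sub-optimal arms share a known gap $\Delta_m>0$, that is,
\begin{equation}\label{eq:model}
\theta_{m,j}=\mu_m+\Delta_m\,\II\{j=A_m^*\},\qquad j\in[J],
\end{equation}
where the baseline $\mu_m$ and the optimal arm $A_m^*$ are unknown. All logarithms are natural.

\subsection{Prior specification}

Write $X_m=(A_1^*,\dots,A_{m-1}^*)$ for the prefix, and $\cG_m$ for the $\sigma$-algebra generated by all the variables of the first $m-1$ tasks. Given $\cG_m$, the vector $\theta_m$ has law $\nu_m(\cdot\,|X_m)$. Under $\nu_m(\cdot\,|x)$ the optimal arm has the law $\rho_m(\cdot\,|x)$ given by the language model. \citet{zhou2023} take $\mu_m\sim\cN(0,\sigma_0^2)$ independently of the words, which we call the \emph{Gaussian baseline}. All our counterexamples use this baseline. Our upper bounds allow any integrable $\mu_m$, even one that depends on $A_m^*$.

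Let $h_m(x)$ be the entropy of $\rho_m(\cdot\,|x)$. Its average and its largest value are
\[
H_m=\EE[h_m(X_m)]=\mathbb H(A_m^*|A_{m-1}^*,\dots,A_1^*),
\qquad
\bar H_m=\max_{x:\,\PP(X_m=x)>0}h_m(x).
\]

\section{Sequential top-two Thompson sampling}

We recall the algorithm and isolate the two properties that the proof uses.

\subsection{Sampling procedure}

\STTS\ starts task $m$ from the prior $\nu_m(\cdot\,|\psi_1,\dots,\psi_{m-1})$, as if its earlier recommendations were correct. In each round it draws a posterior sample and calls its best arm the leader. With probability $\beta$ it pulls the leader. Otherwise it pulls a challenger, found by resampling until a different arm is best. If the posterior admits no other best arm, we let the challenger be arbitrary.

Consider one task in which the prior is correct, and drop the index $m$. Let $A_t$ be the arm pulled in round $t$ and $\cF_t$ the history of the first $t$ rounds. Given $\cF_t$, the next leader has the same law as $A^*$. Hence, for $\beta\ge1/2$,
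\begin{equation}\label{eq:match}
\PP(A^*=j\,|\,\cF_t)\le2\,\PP(A_{t+1}=j\,|\,\cF_t),\qquad j\in[J].
\end{equation}

\subsection{Stopping rule and decision rule}

A task ends after $n$ rounds, and the Bayes decision $\psi$ is an arm with the largest posterior mean. By \eqref{eq:model}, the posterior mean of arm $j$ is $\EE[\mu|\cF_n]+\Delta\,\PP(A^*=j|\cF_n)$. So $\psi$ maximizes the posterior probability of being optimal, and when the prior is correct,
\begin{equation}\label{eq:bayes}
\PP(\psi\ne A^*)\le\PP(\phi\ne A^*)\qquad\text{for every $\cF_n$-measurable decision $\phi$.}
\end{equation}

\section{Theoretical results}

The corrected bound is expressed through
\[
\eps_m=\frac{3+8\Delta_m^{-2}\log(1+n)}{1+n},\qquad
b_m=\min\{H_m,\,J\eps_m\},\qquad
\bar b_m=\min\{1,\,\bar H_m,\,J\eps_m\}.
\]

\begin{theorem}\label{thm:main}
Under \eqref{eq:model}, run \STTS\ with $\beta\ge1/2$ and the Bayes decision. For every budget $n\ge1$ and every task $m\in[M]$,
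\[
\PP(\psi_m\ne A_m^*)\le\underbrace{b_m}_{\text{main term}}+\underbrace{\min\Big\{\sum_{l<m}b_l,\ \ 1-\prod_{l<m}(1-\bar b_l)\Big\}}_{\text{remainder term}}.
\]
If each optimal arm is revealed after its task, and \STTS\ builds its prior from the true prefix, the remainder term can be omitted.
\end{theorem}

The whole proof is in Appendix \ref{app:main}. Averaging over $m$ bounds the left side of \eqref{eq:claim}. The two entries of $b_m$ have separate sources: the prior alone keeps the error below $H_m$, and the data keep it below $J\eps_m$ whatever the prior is. The square root in \eqref{eq:claim} appears when the minimum is relaxed to the geometric mean, $b_m\le\sqrt{H_mJ\eps_m}$. The next statement makes the comparison precise.

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:main}, let $q_m=\sqrt J\,p_m$.
\begin{enumerate}
\item[(a)] If $\Delta_m^2\le9\log(J(1+n))$, then the main term satisfies
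\[
b_m\le q_m=\frac6{\Delta_m}\sqrt{\frac{JH_m\log(J(1+n))}{1+n}}\,.
\]
The same inequality holds for $\bar b_m$ with $\bar H_m$ in place of $H_m$.
\item[(b)] If $\Delta_l^2\le3\log J$ and $q_l\le1$ for all $l\le m$, and $\prod_{l<m}(1-q_l)\ge1/4$, then
\[
\PP(\psi_m\ne A_m^*)\le q_m+1-\prod_{l<m}(1-q_l).
\]
\item[(c)] Fix $M$, $J$, the gaps and the priors. For all sufficiently large $n$, inequality \eqref{eq:claim} holds without any extra factor, with either index inside the product.
\end{enumerate}
\end{corollary}

Part of the appeal of \eqref{eq:claim} is that a large vocabulary costs almost nothing once the entropy is small. Our proof does give a guarantee that is free of $J$, but it decays much more slowly, and this cannot be helped.

\begin{proposition}\label{prop:rate}
Let $M=1$ and $\beta\ge1/2$. If $\eps_1\le1/4$, then \STTS\ satisfies
\[
\PP(\psi_1\ne A_1^*)\le\eps_1+\frac{H_1}{\log(1/\eps_1)}\,.
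\]
Fix $\Delta_1>0$, $h>0$ and a Gaussian baseline. The supremum of the error probability of \STTS, over all $J$ and all priors with $H_1\le h$, is $(1+o(1))\,h/\log n$ as $n\to\infty$. The lower bound holds for every algorithm.
\end{proposition}

Corollary \ref{cor:main} and Proposition \ref{prop:rate} are proved in Appendix \ref{app:other}.

\section{Counterexamples}\label{sec:examples}

Theorem \ref{thm:main} differs from \eqref{eq:claim} in its dependence on $J$, in its behavior for large gaps, and in its remainder term. We show that a change is needed in each place.

\subsection{The main term}

An algorithm cannot find an arm that it neither pulls nor guesses. This gives the following bound, also proved in Appendix \ref{app:other}.

\begin{proposition}\label{prop:lower}
In a single task with $\mu$ independent of $A^*$, every algorithm with budget $n$ satisfies
\[
\PP(\psi\ne A^*)\ge1-\max_{S\subseteq[J],\ |S|\le n+1}\PP(A^*\in S).
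\]
\end{proposition}

\textbf{Many arms.} Take $M=1$, $J=2(n+1)$ and $A_1^*$ uniform. The error probability is at least $1/2$, while the right side of \eqref{eq:claim} is
\[
p_1\le\frac{12\log J}{\Delta_1\sqrt J}\,.
\]
For $\Delta_1=2$ and $J=50{,}000$ this is less than $0.3$, so \eqref{eq:claim} fails. Moreover, any factor that repairs $p_1$ must be at least $\Delta_1\sqrt J/(24\log J)$ on these instances. The factor $\sqrt J$ in Corollary \ref{cor:main} is thus optimal up to a logarithm.

\medskip
\textbf{Large gaps.} Take $M=1$, $J=3$, $n=1$ and $A_1^*$ uniform. The error probability is at least $1/3$ for every gap, while $p_1$ and $q_1$ tend to zero as $\Delta_1\to\infty$. So $\eps_m$ needs a term that does not vanish for large gaps, and a bound by $q_m$ needs some restriction on $\Delta_m$.

\subsection{The remainder term}

\textbf{The index.} Let $J=2$, let $A_1^*$ be uniform, and let $A_m^*=A_1^*$ for all $m$. Then \STTS\ repeats $\psi_1$, so its average error is a positive number that does not depend on $M$. Here $p_m=0$ for $m\ge2$. With $p_m$ inside the product, the right side of \eqref{eq:claim} would be $p_1/M$, which tends to zero. The index must therefore be $l$.

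\medskip
\textbf{The product.} The derivation of \eqref{eq:claim} conditions on all earlier recommendations being correct. This changes the law of the prefix, so $H_m$ is no longer the relevant average of $h_m(X_m)$. No constant factor makes up for this.

\begin{proposition}\label{prop:product}
For every $C>0$ there is an instance with $J=2$, $n=1$, a Gaussian baseline and a common gap $\Delta\le1$, such that $c_m=C\sqrt{H_m}/\Delta\le1/2$ for all $m$, and \eqref{eq:claim} fails with $(c_m)$ in place of $(p_m)$.
\end{proposition}

The construction is in Appendix \ref{app:other}. It explains why Theorem \ref{thm:main} pairs the sum with $H_l$ and the product with $\bar H_l$, and why Corollary \ref{cor:main}(b) needs a condition on the product.

\section{Conclusion}

The fixed-budget guarantee for \STTS\ rests on two facts: each arm is pulled with at least half its posterior probability of being optimal, and the final decision minimizes the error probability. Counting pulls turns them into a bound of order $J\log n/n$ for a fixed gap. A language model with small entropy helps, but small entropy alone does not give polynomial decay uniformly over vocabularies. The proof never uses the challenger, so faster rates for $\beta<1$ are not ruled out.

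{\small
\begin{thebibliography}{12}

\bibitem[Atsidakou et~al.(2022)]{atsidakou2022}
Alexia Atsidakou, Sumeet Katariya, Sujay Sanghavi, and Branislav Kveton.
\newblock Bayesian fixed-budget best-arm identification.
\newblock \emph{arXiv:2211.08572}, 2022.

\bibitem[Bubeck and Liu(2013)]{bubeck2013}
S\'ebastien Bubeck and Che-Yu Liu.
\newblock Prior-free and prior-dependent regret bounds for Thompson sampling.
\newblock \emph{Advances in Neural Information Processing Systems}, 26, 2013.

\bibitem[Kaufmann et~al.(2012)]{kaufmann2012}
Emilie Kaufmann, Nathaniel Korda, and R\'emi Munos.
\newblock Thompson sampling: An asymptotically optimal finite time analysis.
\newblock In \emph{Algorithmic Learning Theory}, 2012.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
Tor Lattimore and Csaba Szepesv\'ari.
\newblock \emph{Bandit Algorithms}.
\newblock Cambridge University Press, 2020.

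\bibitem[Nguyen et~al.(2024)]{nguyen2024}
Nicolas Nguyen, Imad Aouali, Andr\'as Gy\"orgy, and Claire Vernade.
\newblock Prior-dependent allocations for Bayesian fixed-budget best-arm identification in structured bandits.
\newblock \emph{arXiv:2402.05878}, 2024.

\bibitem[Qin and Russo(2022)]{qin2022}
Chao Qin and Daniel Russo.
\newblock Adaptivity and confounding in multi-armed bandit experiments.
\newblock \emph{arXiv:2202.09036}, 2022.
\newblock Later retitled \emph{Adaptive experimentation in the presence of exogenous nonstationary variation}.

\bibitem[Russo(2016)]{russo2016simple}
Daniel Russo.
\newblock Simple Bayesian algorithms for best arm identification.
\newblock In \emph{Conference on Learning Theory}, pages 1417--1418, 2016.

\bibitem[Russo and Van~Roy(2014)]{russo2014learning}
Daniel Russo and Benjamin Van~Roy.
\newblock Learning to optimize via posterior sampling.
\newblock \emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.

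\bibitem[Russo and Van~Roy(2016)]{russo2016information}
Daniel Russo and Benjamin Van~Roy.
\newblock An information-theoretic analysis of Thompson sampling.
\newblock \emph{Journal of Machine Learning Research}, 17(1):2442--2471, 2016.

\bibitem[Sellke and Valiant(2026)]{sellke2026}
Mark Sellke and Gregory Valiant.
\newblock Thompson sampling is 2-competitive for mistakes.
\newblock \emph{arXiv:2607.12389}, 2026.

\bibitem[Zhou et~al.(2023)]{zhou2023}
Xin Zhou, Botao Hao, Jian Kang, Tor Lattimore, and Lexin Li.
\newblock Sequential best-arm identification with application to brain-computer interface.
\newblock \emph{arXiv:2305.11908}, 2023.

\bibitem[Zhou et~al.(2024)]{zhou2024}
Xin Zhou et~al.
\newblock Sequential best-arm identification with application to P300 speller.
\newblock \emph{Transactions on Machine Learning Research}, 2024.

\end{thebibliography}
}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

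We start with one task whose prior is correct, and drop the index $m$.

\begin{lemma}\label{lem:single}
Let $\rho_j=\PP(A^*=j)$, and let $H$ be the entropy of $\rho$. Under \eqref{eq:model}, \eqref{eq:match} and \eqref{eq:bayes},
\[
\PP(\psi\ne A^*)\le H
\qquad\text{and}\qquad
\PP(\psi\ne A^*)\le\sum_{j=1}^J\min\{\rho_j,\eps\}\le J\eps.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bayes}, it is enough to exhibit one decision for each bound. For the first, recommend the mode of $\rho$. Its error probability is $1-\max_j\rho_j\le-\log\max_j\rho_j\le H$.

For the second, let $k=\lceil4\Delta^{-2}\log(1+n)\rceil$, so that $(2k+1)/(1+n)\le\eps$. Let $N_t(j)$ count the pulls of arm $j$ in the first $t$ rounds, and let $A_{n+1}$ be the arm that would be pulled in one more round. For every $j$,
\begin{equation}\label{eq:count}
\begin{split}
(1+n)\,\PP\big(A^*=j,\,N_n(j)<k\big)
&\le\sum_{t=0}^n\PP\big(A^*=j,\,N_t(j)<k\big)\\
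&\le2\,\EE\sum_{t=0}^n\II\{A_{t+1}=j,\,N_t(j)<k\}\ \le\ 2k.
\end{split}
\end{equation}
The first step uses $N_t(j)\le N_n(j)$. The second uses \eqref{eq:match} and the fact that $N_t(j)$ is $\cF_t$-measurable. The third holds because only the first $k$ pulls of arm $j$ contribute to the sum.

Now generate the rewards in advance. Given $\theta$, each arm $j$ has its own stack of independent $\cN(\theta_j,1)$ variables, and its $i$th pull reveals the $i$th entry. Let $Y_j$ be the average of the first $k$ entries, whether or not they are ever revealed. Given $\theta$, for $j\ne A^*$ the difference $Y_j-Y_{A^*}$ has law $\cN(-\Delta,2/k)$. Therefore
\begin{equation}\label{eq:tail}
\PP\big(A^*\ne j,\ Y_j\ge Y_{A^*}\big)\le e^{-k\Delta^2/4}\le\frac1{1+n}\,.
\end{equation}

Put $S=\{j:\rho_j>\eps\}$. Let $\phi$ maximize $Y_j$ among the arms $j\in S$ with $N_n(j)\ge k$, and let $\phi=1$ if there are none. This decision uses only revealed rewards. If $A^*\in S$ and $\phi\ne A^*$, then either $N_n(A^*)<k$, or some other $j\in S$ has $Y_j\ge Y_{A^*}$. Summing \eqref{eq:count} and \eqref{eq:tail} over $j\in S$ gives
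\[
\PP(\phi\ne A^*)\le\sum_{j\notin S}\rho_j+|S|\,\frac{2k+1}{1+n}\le\sum_{j=1}^J\min\{\rho_j,\eps\}.\qedhere
\]
\end{proof}

We now pass to the sequence of tasks. Let $\cE_m\in\cG_m$ be the event that $\psi_l=A_l^*$ for all $l<m$. On $\cE_m$, the prior used in task $m$ is $\nu_m(\cdot\,|X_m)$, which is the true law of $\theta_m$ given $\cG_m$. Applying Lemma \ref{lem:single} conditionally on $\cG_m$ gives
\begin{equation}\label{eq:cond}
\PP(\psi_m\ne A_m^*\,|\,\cG_m)\le\min\{1,\,h_m(X_m),\,J\eps_m\}\qquad\text{on }\cE_m.
\end{equation}
The right side is nonnegative, has expectation at most $b_m$, and is almost surely at most $\bar b_m$. Integrating over $\cE_m$, we get
\[
\PP(\cE_m\setminus\cE_{m+1})\le b_m
\qquad\text{and}\qquad
\PP(\cE_{m+1})\ge(1-\bar b_m)\,\PP(\cE_m).
\]
Since $\PP(\cE_1)=1$, the first inequality gives $\PP(\cE_m^c)\le\sum_{l<m}b_l$, and the second gives $\PP(\cE_m^c)\le1-\prod_{l<m}(1-\bar b_l)$. The stated bound follows from
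\[
\PP(\psi_m\ne A_m^*)\le\PP(\cE_m\setminus\cE_{m+1})+\PP(\cE_m^c).
\]
If \STTS\ is given the true prefix, then \eqref{eq:cond} holds almost surely, and taking expectations gives $\PP(\psi_m\ne A_m^*)\le b_m$. \qed

\section{Additional proofs}\label{app:other}

\subsection{Proof of Corollary \ref{cor:main}}

Write $L=\log(J(1+n))$. A minimum is at most the geometric mean, so
\begin{equation}\label{eq:gm}
b_m^2\le H_mJ\eps_m=q_m^2\cdot\frac{3\Delta_m^2+8\log(1+n)}{36L}\,.
\end{equation}

(a) If $\Delta_m^2\le9L$, the fraction in \eqref{eq:gm} is at most $35/36$. The same computation applies to $\bar b_m$ and $\bar H_m$.

(b) If $\Delta_l^2\le3\log J$, the fraction is at most $1/4$, so $b_l\le q_l/2$. Let $s=\sum_{l<m}q_l$. From $1/4\le\prod_{l<m}(1-q_l)\le e^{-s}$ we get $s\le\log4$. The concave function $1-e^{-s}-s/2$ is nonnegative at $0$ and at $\log4$, and hence between them. Thus
\[
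\sum_{l<m}b_l\le\frac s2\le1-e^{-s}\le1-\prod_{l<m}(1-q_l),
\]
and the claim follows from Theorem \ref{thm:main}.

(c) If every $H_m$ is zero, Theorem \ref{thm:main} shows that both sides of \eqref{eq:claim} vanish. Otherwise, take $n$ so large that every $p_m\le1$. With either index the products are then at most one, so the right side is at least $M^{-1}\sum_mp_m$, which has order $\sqrt{\log n/n}$. The left side is $O(\log n/n)$ by Theorem \ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Run the algorithm a second time with the same baseline, noise and internal randomness, but with every mean reward equal to $\mu$. Let $S$ be the set of arms that this run pulls or recommends. Then $|S|\le n+1$, and $S$ is independent of $A^*$. If $A^*\notin S$, induction on the rounds shows that the two runs coincide. The real run then recommends an arm of $S$, which is wrong. Hence $\PP(\psi=A^*)\le\PP(A^*\in S)$, and conditioning on $S$ finishes the proof. \qed

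\subsection{Proof of Proposition \ref{prop:rate}}

Drop the task index, and let $f(x)=x\log(1/x)$. We claim that $\min\{x,\eps\}\log(1/\eps)\le f(x)$ for $0\le x\le1/2$. This is immediate for $x\le\eps$. For $\eps\le x\le1/2$ it follows from concavity, because $f(1/2)=f(1/4)\ge f(\eps)$. At most one $\rho_j$ exceeds $1/2$, so Lemma \ref{lem:single} bounds the error by $\eps+H/\log(1/\eps)$. For fixed $\Delta$ and $H\le h$, this is at most $(1+o(1))\,h/\log n$.

For the lower bound, fix $\delta\in(0,1)$, and let $K=\lceil\log n\rceil$ and $\alpha=(1-\delta)h/\log(Kn)$. Give one arm mass $1-\alpha$, and spread mass $\alpha$ evenly over $Kn$ further arms. The entropy is $f(\alpha)+f(1-\alpha)+(1-\delta)h$, which is at most $h$ for large $n$ because $\alpha\to0$. For large $n$, the $n+1$ heaviest arms have total mass $1-\alpha+\alpha/K$. By Proposition \ref{prop:lower}, every algorithm errs with probability at least
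\[
\alpha(1-1/K)=(1-\delta-o(1))\,h/\log n.
\]
Since $\delta$ is arbitrary, the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:product}}

We build a sequence of words that eventually switches, in a way that \STTS\ is very unlikely to detect. Let $\eta$ be the reciprocal of an integer, small enough in terms of $C$, and let $T=3/\eta^2$. Set $A_0^*=1$. For $m\le T$, the word moves from $1$ to $2$ with probability $\eta$, and the state $2$ is absorbing. For $m>T$, set $A_m^*=A_T^*$. Let $g$ be the entropy of $(1-\eta,\eta)$, and choose $\Delta=2C\sqrt g$. For small $\eta$,
\begin{equation}\label{eq:gap}
\Delta^2\le8C^2\eta\log(1/\eta)\le1.
\end{equation}

Consider the right side of \eqref{eq:claim}. For $m\le T$ we have $H_m=(1-\eta)^{m-1}g$, so $c_m=\frac12(1-\eta)^{(m-1)/2}$. For $m>T$ we have $c_m=0$. Thus $c_m\le1/2$ and $\sum_mc_m\le1/\eta$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the right side is at most
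\begin{equation}\label{eq:rhs}
\frac1{\eta M}+1-e^{-2/\eta}.
\end{equation}

Now consider the left side. Let $v=1+\sigma_0^2\ge1$. If arm $a$ is pulled in task $m$, the single reward is $R=\sqrt v\,\xi_m+\Delta\,\II\{a=A_m^*\}$, where $\xi_m$ is standard Gaussian. The log-likelihood ratio between the two words is $\pm\Delta(R-\Delta/2)/v$, whose absolute value is at most $\Delta|\xi_m|+\Delta^2/2$.

For \STTS\ to recommend word $2$ for the first time in task $m$, we need $m\le T$, and this absolute value must reach $\log((1-\eta)/\eta)$. For small $\eta$ this forces $|\xi_m|\ge\log(1/\eta)/(2\Delta)$. By \eqref{eq:gap}, that event has probability at most
\[
2\exp\Big(-\frac{\log^2(1/\eta)}{8\Delta^2}\Big)\le2\exp\Big(-\frac{\log(1/\eta)}{64C^2\eta}\Big)\le e^{-3/\eta}.
\]
So the probability that \STTS\ ever recommends word $2$ is at most $Te^{-3/\eta}$. Also $\PP(A_T^*=1)=(1-\eta)^T\le e^{-3/\eta}$. Consequently,
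\[
\PP(\psi_m\ne A_m^*)\ge1-(T+1)e^{-3/\eta}\qquad\text{for all }m\ge T.
\]
Fix $\eta$ so small that also $(T+1)e^{-3/\eta}<e^{-2/\eta}$. For large $M$, the average error then exceeds \eqref{eq:rhs}. \qed

\end{document}
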